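# A Short Proof of Consistency for Bernoulli Random Forests

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bernoulli random forests (BRFs) mix greedy cuts with occasional uniformly random ones. Their consistency theorem, due to Wang *et al.*, was derived through eight lemmas, two of which are quoted theorems on partitioning estimates. This paper gives a self-contained proof with two lemmas. Both concern one estimation point drawn at random from the leaf of the query: its law is bounded by a constant multiple of the feature distribution, and it approaches the query in probability. Consistency for regression and for classification then takes a few lines each. The proof needs no density and no boundedness assumption, and it accounts for the effect of the estimation points on the stopping rule. An example shows that the hypothesis on the splitting points must be read uniformly in the sample size, as it is in the original proof.**

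***Index Terms*—Bernoulli random forests (BRFs), classification, consistency, regression.**

## I. Introduction

RANDOM forests (RFs) [1] predict by pooling many randomized decision trees. They are easy to use but hard to analyze, because the data determine both the cells and the values fitted in them. Even *consistency*, the convergence of the risk to its optimal value, is therefore usually proved for modified algorithms.

The BRF of Wang *et al.* [2] is a mild modification. One part of the sample selects the cuts, another part fits the leaves, and two Bernoulli trials occasionally replace the greedy cut by a random one. The main result [2, Th. 1] is that BRF is consistent if its minimum leaf size $k_n$ satisfies $k_n\to\infty$ and $k_n/n\to0$, under conditions on the features and the splitting points. The argument there combines several reductions, two textbook consistency theorems, a recursion for the side lengths of a cell, and a lower bound on the masses of random cells.

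This paper follows a single point instead. Let $X^*$ be drawn uniformly from the estimation points that share a leaf with the query $X$. The tree is consistent as soon as $X^*$ cannot concentrate on sets of small probability and $X^*-X\to0$. The first fact holds because all the possible leaves of a given point are nested. The second holds because each level of the tree has a fixed chance of separating two given points.

The paper makes three **contributions**.

1) It proves the theorem for regression and classification from two short lemmas. The outside tools are the inequalities of Markov and Jensen, the law of large numbers, and the density of continuous functions in $L^2$.
2) It weakens the assumptions. The features need full support but no density, and the response needs only a finite second moment.
3) It makes the hypothesis on the splitting points precise, and shows that the theorem fails if this hypothesis is imposed only for each sample size separately.

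Section II reviews earlier proofs, and Section III recalls the algorithm. Sections IV and V treat regression and classification. Section VI compares the arguments and their hypotheses, and Section VII concludes.

## II. Related Work

### A. Consistency of Random Forests

Biau *et al.* [3] deduced the consistency of voting ensembles from that of their members, and Biau [4] analyzed forests whose leaves are fitted on a separate sample. Denil *et al.* [5], [6] combined such a partition of the data with greedy cuts. Their scheme is to show that the tree becomes deep, show that deep cells have short sides, and invoke a general theorem on partitioning estimates. This scheme, as adapted in [2], is the closest earlier work. It also appears in the analysis of multinomial forests [7]. A related forest is treated in [8] under the condition $k_n/\log n\to\infty$, again through quoted partitioning theorems.

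Bladt and Lemvig [9] recently gave elementary proofs for honest trees, modeled on kernel smoothing. They assume a continuous density bounded away from zero, a bounded and continuous conditional second moment, and leaves that do not depend on the estimation sample. Their criterion based on the minimum leaf size requires $k_n$ to grow faster than $\sqrt n$. These results therefore do not cover the BRF theorem.

### B. Origins of the Ideas Used Here

The passage from our two lemmas to consistency is Stone's argument for local averages [10], [11, Th. 4.1], written for one random neighbor and proved in full below. Lemma 1 verifies Stone's condition on the weights. Its proof is an elementary relative of the classical bounds on the ratio of a distribution function to its empirical version [12], [13].

Viewing a stopped tree inside a larger tree is a standard device; see, e.g., [14]. The probability that two points share a cell is the connection function studied in [15]. The distinction between deep and shallow leaves comes from [2] and [6]. The reduction of forests to trees [3], [5], [6] and the plug-in bound for classifiers [16] are also known, and each is reproved in a line or two.

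## III. Bernoulli Random Forests

The training set consists of $n$ independent copies of $(X,Y)$, where $X\in[0,1]^D$ has law $\mu$. The query pair $(X,Y)$ is independent of the training set and of the algorithm's random choices. The parameters $p_1,p_2\in(0,1]$ and $\mathrm{Ratio}\in(0,1)$ are fixed.

### A. Training Data Set Partitioning

For each tree, the training set is divided at random, independently of its values, into a **structure part** and an **estimation part**. The latter has a prescribed size $m$, with $m/n\to1-\mathrm{Ratio}$. The two parts are thus independent i.i.d. samples. We label the estimation part $(X_1,Y_1),\dots,(X_m,Y_m)$ and put
$$N(A)=\#\{i\le m:X_i\in A\}.$$
We write $k=k_n$ and take $n$ large enough that $m>k\ge1$.

### B. Tree Construction

Each node is a box, and the root is $[0,1]^D$. A cut consists of a feature $a$ and a relative position $W\in[0,1]$. If the $a$th side of the node has endpoints $l\le u$, the children are the parts of the node with $x_a<s$ and $x_a\ge s$, where $s=l+W(u-l)$.

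With probability $p_1$, BRF draws one candidate feature uniformly, and otherwise it draws $\sqrt D$ of them. Each candidate receives a uniform position with probability $p_2$, and otherwise the position that is best for the impurity criterion on the structure part. The best candidate under that criterion is the *selected cut*. Ties and undefined criteria may be handled by any convention that ignores the estimation part.

The selected cut is *accepted* if both children contain more than $k$ estimation points. Otherwise the node becomes a leaf [2, Algorithm 2]. Hence the leaf $L(x)$ containing $x$ always satisfies $N(L(x))>k$.

Let $\mathcal T$ be the infinite tree obtained by accepting every selected cut, with fresh random choices at each node. Denote its successive cells containing $x$ by
$$[0,1]^D=A_0(x)\supseteq A_1(x)\supseteq\cdots .$$
The construction has two immediate properties.

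**(P1)** The tree $\mathcal T$ is independent of the estimation part, and $L(x)$ is one of the cells $A_j(x)$.

**(P2)** Put $q=p_1p_2/D$. Given the structure part and the cuts above a node, the selected cut at that node uses feature $a$ and has $W\in J$ with probability at least $q|J|$, for every $a$ and every interval $J\subseteq[0,1]$.

### C. Prediction

In regression, a tree predicts
$$\hat f(x)=\frac1{N(L(x))}\sum_{i:\,X_i\in L(x)}Y_i .\tag{1}$$
The forest $\bar f$ is the average of $M$ identically distributed trees. The number $M$ may depend on $n$.

## IV. Proof of Consistency

### A. Preliminaries

Assume $\mathbb E[Y^2]<\infty$, as in [2, Lemma 3]. Put $f(x)=\mathbb E[Y\mid X=x]$ and $\sigma^2(x)=\mathrm{Var}(Y\mid X=x)$.

*Definition 1:* The forest is consistent for regression if $\mathbb E[(\bar f(X)-f(X))^2]\to0$ as $n\to\infty$.

Given the data, the tree, and $X$, choose an index uniformly from $\{i:X_i\in L(X)\}$, and let $X^*$ be the corresponding point. The first lemma says that the law of $X^*$ is at most $66\mu$.

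*Lemma 1:* For every measurable $\varphi\ge0$,
$$\mathbb E[\varphi(X^*)]\le66\,\mathbb E[\varphi(X)].$$

*Proof:* Write $L_i=L(X_i)$. We have $X_i\in L(X)$ exactly when $X\in L_i$, and then $L(X)=L_i$. Integrating over $X$ gives
$$\mathbb E[\varphi(X^*)]=\frac1m\sum_{i=1}^m\mathbb E\left[\varphi(X_i)\,\frac{m\mu(L_i)}{N(L_i)}\right].\tag{2}$$
Condition on $X_i$ and $\mathcal T$. It suffices to show that the ratio in (2) has conditional mean at most $66$.

For $r=1,\dots,m-1$, let $B_r$ be the intersection of the cells $A_j(X_i)$ that have mass at least $r/(m-1)$. These cells are nested, so $\mu(B_r)\ge r/(m-1)$. By (P1), the number $Z_r$ of the other $m-1$ estimation points in $B_r$ is binomial with mean at least $r$. Markov's inequality yields
$$\mathbb P(Z_r<r/2)\le e^{r/2}\,\mathbb E[e^{-Z_r}]\le e^{r/2-(1-1/e)r}\le e^{-r/8}.$$

Now take $r=\lfloor(m-1)\mu(L_i)\rfloor$. Then $m\mu(L_i)\le r+2$ and $N(L_i)\ge1$. If $r\ge1$, then $L_i\supseteq B_r$, so $N(L_i)\ge1+Z_r$. Thus the ratio is always at most $r+2$, and it is at most $2$ unless $r\ge1$ and $Z_r<r/2$. Its conditional mean is therefore at most
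$$2+\sum_{r\ge1}re^{-r/8}=2+\frac1{4\sinh^2(1/16)}\le66.\qquad\square$$

### B. Proof of Consistency Theorem

Let $T$ be the depth of the leaf $L(X)$, and let $W_j$ be the relative position of the cut selected at $A_j(X)$. The hypothesis on the splitting points is that, for each fixed $j\ge0$,
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \mathbb P\big(T\ge j,\ W_j\notin[\delta,1-\delta]\big)=0.\tag{3}$$

In [2], this hypothesis is phrased as continuity at $0$ and $1$ of the distribution function $F_{W_j}$. It is used there in the form $F_{W_j}(1-\delta)-F_{W_j}(\delta)\to1$, with $\delta$ chosen before $n\to\infty$ [2, (13)–(16)]. That form implies (3), whether it is imposed along the path of $X$ or at each of the finitely many nodes of depth $j$. Section VI shows that the uniformity in $n$ cannot be dropped.

*Theorem 1:* Suppose that $\mu$ has support $[0,1]^D$, that $\mathbb E[Y^2]<\infty$, and that (3) holds. If $k_n\to\infty$ and $k_n/n\to0$, then BRF is consistent for regression.

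*Proof:* By Jensen's inequality, the risk of the forest is at most that of one tree.

Condition on $\mathcal T,X,X_1,\dots,X_m$. This fixes $L=L(X)$. The residuals $Y_i-f(X_i)$ remain independent and centered, with variances $\sigma^2(X_i)$. The conditional mean of $(\hat f(X)-f(X))^2$ therefore equals
$$\frac1{N(L)^2}\sum_{i:\,X_i\in L}\sigma^2(X_i)+\bigg(\frac1{N(L)}\sum_{i:\,X_i\in L}\big(f(X_i)-f(X)\big)\bigg)^2 .$$
Using $N(L)>k$ in the first term and Jensen's inequality in the second, we get
$$\mathbb E[(\hat f(X)-f(X))^2]\le\frac1k\,\mathbb E[\sigma^2(X^*)]+\mathbb E[(f(X^*)-f(X))^2].\tag{4}$$
By Lemma 1, the first term is at most $66\,\mathbb E[Y^2]/k$, which tends to $0$.

For the second term, fix $\varepsilon>0$ and choose a continuous $g$ on $[0,1]^D$ with $\mathbb E[(f(X)-g(X))^2]\le\varepsilon$. Lemma 1 gives $\mathbb E[(f(X^*)-g(X^*))^2]\le66\varepsilon$, so
$$\mathbb E[(f(X^*)-f(X))^2]\le3\Big(66\varepsilon+\mathbb E[(g(X^*)-g(X))^2]+\varepsilon\Big).\tag{5}$$
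The function $g$ is bounded and uniformly continuous, so the expectation on the right tends to $0$ by Lemma 2 below. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

*Lemma 2:* If $\mu$ has support $[0,1]^D$, (3) holds, and $k_n/n\to0$, then $X^*-X\to0$ in probability.

*Proof:* Fix $h\in(0,1)$, an integer $K\ge1$, and $\delta\in(0,1/2)$.

*Deep leaves.* Fix $x$, and let $y=x\pm he_a$, where $e_a$ is the $a$th unit vector. As long as $y\in A_j(x)$, property (P2) shows that the next cut separates $y$ from $x$ with conditional probability at least $qh$, because sides have length at most $1$. Hence
$$\mathbb P(y\in A_K(x))\le(1-qh)^K.$$
If $\|X^*-X\|_\infty>h$, the box $L(X)$ contains one of the $2D$ points $X\pm he_a$. If also $T\ge K$, that point lies in $A_K(X)$.

*Shallow leaves.* Take a fixed regular grid on $[0,1]^D$ with mesh at most $\delta^K/2$, and let $Q$ range over its open cubes. Suppose that $T<K$ and $W_0,\dots,W_T\in[\delta,1-\delta]$. Both children of the rejected cut at $L(X)$ then have all sides at least $\delta^K$, so each contains a grid cube. One of these children holds at most $k$ estimation points, so $N(Q)\le k$ for some $Q$.

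Since $X$ is independent of $\mathcal T$, the two cases give
$$\begin{aligned}\mathbb P(\|X^*-X\|_\infty>h)\le{}&2D(1-qh)^K+\sum_{j<K}\mathbb P\big(T\ge j,\ W_j\notin[\delta,1-\delta]\big)\\&+\sum_Q\mathbb P(N(Q)\le k).\end{aligned}\tag{6}$$
The last sum is finite and vanishes as $n\to\infty$, because $N(Q)/m\to\mu(Q)>0$ in probability while $k/m\to0$. Take the upper limit in $n$, then let $\delta\to0$ using (3), and finally let $K\to\infty$. $\square$

## V. Extension to Classification

Now let $Y\in\{1,\dots,C\}$ and $\gamma_c(x)=\mathbb P(Y=c\mid X=x)$. The cuts are selected with the Gini index. Tree $t$ computes the proportions $\hat\gamma_{t,c}(x)$ of the classes among the estimation points in its leaf, and it votes for a class $\hat y_t(x)$ of largest proportion. The forest returns a class $\bar y(x)$ with the most votes.

*Definition 2:* The forest is consistent for classification if $\mathbb P(\bar y(X)\ne Y)$ tends to the Bayes risk $R^*=1-\mathbb E[\max_c\gamma_c(X)]$.

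*Corollary 1:* Under the assumptions of Theorem 1, BRF is consistent for classification.

*Proof:* Section IV makes no use of the impurity criterion, so it applies to the responses $\mathbb I\{Y_i=c\}$. Hence $\mathbb E|\hat\gamma_{1,c}(X)-\gamma_c(X)|\to0$ for every $c$.

Put $\Delta(c)=\max_b\gamma_b(X)-\gamma_c(X)\ge0$. Since $\hat y_t(X)$ maximizes $\hat\gamma_{t,c}(X)$, we have $\Delta(\hat y_t(X))\le\sum_c|\hat\gamma_{t,c}(X)-\gamma_c(X)|$. Since the winner has at least $M/C$ votes, we have $\Delta(\bar y(X))\le(C/M)\sum_t\Delta(\hat y_t(X))$. Therefore
$$\mathbb P(\bar y(X)\ne Y)-R^*=\mathbb E[\Delta(\bar y(X))]\le C\sum_c\mathbb E|\hat\gamma_{1,c}(X)-\gamma_c(X)|\to0.\qquad\square$$

## VI. Further Comparison

### A. The Two Arguments

Table I shows what replaces each step of the original proof.

**TABLE I. Steps of the Two Proofs**

| Step | Wang *et al.* [2] | This paper |
|---|---|---|
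| Forest to tree | Lemma 1, Appendix A | The same use of Jensen's inequality |
| Random partition of the data | Lemma 2, Appendix B, with a boundedness assumption | No separate step |
| Risk of a tree | Lemma 3, quoted from [11] | Proved directly: Lemma 1, (4), and (5) |
| Deep leaves | Recursion for expected side lengths | Separation of two points |
| Shallow leaves | Lemma 4: product over levels, minimum mass of random cells, Chebyshev's inequality | Law of large numbers on a fixed grid |
| Classification | Lemmas 5–7, Appendices C–E, and Lemma 8, quoted from [16] | Corollary of regression |

The shorter proof also settles two points that the original leaves unaddressed. First, [2, Lemma 3] requires the data that fit the leaves to be independent of the tree, whereas the stopping rule reads the estimation features. Our Lemma 1 allows this dependence, because it controls all cells along a branch at once. Second, [2, (12)] multiplies probabilities from different levels, although greedy cuts at different levels share data. The union bound (6) needs no independence between the $W_j$.

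### B. The Hypothesis on the Splitting Points

The law of a greedy cut depends on $n$, although the notation of [2] does not show this. One could therefore read the hypothesis as saying only that, for each fixed $n$, the positions $W_j$ put no mass at $0$ or $1$. Under that reading the theorem is false.

*Proposition 1:* Let $D=1$ and $p_2<1$, fix $M$, and use the regression criterion of [2]. There are a pair $(X,Y)$, with $X$ uniform and $Y$ bounded, and a sequence with $k_n\to\infty$ and $k_n/n\to0$, such that every selected position lies in $(0,1)$ almost surely and yet
$$\liminf_{n\to\infty}\mathbb E[(\bar f(X)-f(X))^2]\ge(1-p_2)^M/12.$$

The proof is given in the Appendix and is not needed for Theorem 1. It rests on a form of the familiar preference of greedy criteria for cuts near the boundary [17].

## VII. Conclusion

The consistency of BRF follows from two facts about a random estimation point in the leaf of the query. The nesting of the cells bounds its law, and the occasional uniform cuts bring it close to the query. Neither fact involves the impurity criterion. The same proof therefore covers every method of selecting cuts that satisfies (P1), (P2), and (3) under the BRF stopping rule.

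## Appendix: Proof of Proposition 1

Let $X$ be uniform on $[0,1]$, and let $Y=X+\xi$, where $\xi$ is uniform on $\{0,2\}$ and independent of $X$. Then $f(x)=x+1$. The criterion [2, (2)] minimizes the unweighted sum $V(s)$ of the empirical variances of the structure responses in the two children. We search over the midpoints between consecutive structure points, and use a uniform cut in nodes with fewer than two such points. All selected positions then lie in $(0,1)$ almost surely.

Let $G_n$ be the greedy cut at the root. The cut that isolates the leftmost structure point has $V\to\mathrm{Var}(Y)=13/12$ in probability. On the other hand, the empirical means of $Y^b\,\mathbb I\{X<s\}$ for $b=0,1,2$ are monotone in $s$ and have continuous limits, so they converge uniformly in probability. For each $\delta\in(0,1/2)$, it follows that
$$V(s)\to2+\frac{s^2+(1-s)^2}{12}>2$$
in probability, uniformly on $[\delta,1-\delta]$. Hence $\mathbb P(G_n\in[\delta,1-\delta])\to0$, and so
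$$\eta_n:=\mathbb E[\min(G_n,1-G_n)]\to0.$$

Set $k_n=\lceil n\sqrt{\eta_n}+\sqrt n\,\rceil$, so that $k_n\to\infty$ and $k_n/n\to0$. The shorter child of the greedy root cut contains $m\eta_n$ estimation points on average. By Markov's inequality, this cut passes the acceptance test with probability at most $\sqrt{\eta_n}$.

Thus, with probability at least $(1-p_2)^M-M\sqrt{\eta_n}$, all $M$ trees select the greedy cut at the root and reject it. The forest is then a constant function, whose mean squared distance from $f(X)$ is at least $\mathrm{Var}(X)=1/12$. $\square$
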